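\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bo}{\hat{\vc\beta}{}^{o}}
\newcommand{\bc}{\hat{\vc\beta}{}^{c}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\im}{Im}

\begin{document}

\noindent A SHARP NONASYMPTOTIC COMPARISON OF CONDITIONAL AND ORDINARY LOGISTIC REGRESSION ESTIMATORS

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

He and Ouyang proved that, for a fixed clustered data set, the conditional maximum likelihood estimator (CMLE) of logistic regression tends to the ordinary maximum likelihood estimator (MLE) when every data point is replicated $R$ times and $R\to\infty$. We replace this limit by a sharp inequality. With $J$ clusters, the profile log-likelihood at the CMLE is within $c_*J/R$ of its maximum, for every $R\ge1$, all cluster sizes, and any number of arbitrary covariates. The constant $c_*\approx0.2133$ is given by Bessel functions and is best possible for each $R$. A second bound, with an asymptotically optimal constant, gives the exact rate $1/R$ for the estimator itself. We also prove that the convergence is strictly monotone when there is one covariate, and that in any dimension every $R\ge2$ makes the CMLE inconsistent at a nonzero parameter. The proofs rest on a sharp reverse form of Newton's inequality and on an exact representation of the conditional score along a path of steepest descent.

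\section{Introduction}

Binary outcomes are observed on $N$ individuals who fall into $J$ clusters of sizes $K_1,\ldots,K_J$. Individual $k$ of cluster $j$ has outcome $Y_{j,k}\in\{0,1\}$ and covariate vector $\vc X_{j,k}\in\R^P$. In the cluster-specific logistic model the outcomes are independent given the covariates and the cluster effects $b_j$, and
\begin{equation}\label{eq:model}
P(Y_{j,k}=1\mid \vc X_{j,1},\ldots,\vc X_{j,K_j},b_j)=\sigma(\vc X_{j,k}^\top\vc\beta+b_j),\qquad \sigma(x):=\frac{e^x}{1+e^x}.
\end{equation}
Write $\vc Y_j:=(Y_{j,k})_{k}$, $T_j:=\sum_kY_{j,k}$ and $\vc\eta_j(\vc\beta):=(\vc X_{j,k}^\top\vc\beta)_{k}\in\R^{K_j}$. We call a vector constant if all its entries are equal. Two standard assumptions are used.

\begin{assum}[Informative clusters]\label{as:T}
$1\le T_j\le K_j-1$ for every $j$.
\end{assum}

\begin{assum}[Column rank]\label{as:rank}
For every $\vc\beta\ne\vc0$, at least one vector $\vc\eta_j(\vc\beta)$ is not constant.
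\end{assum}

\noindent A cluster that violates Assumption~\ref{as:T} has no finite estimate of $b_j$ and does not affect either estimator of $\vc\beta$, so it can be discarded. Assumption~\ref{as:rank} says that the covariates and the cluster indicators together have full column rank.

The rest of this section recalls the two estimators and what is known about them. Section~\ref{sec:main} states the main result and derives it from three propositions on a single cluster, which are proved in the Appendix.

\subsection{The ordinary and the conditional estimator}

Consider one cluster, of size $K$ and with total $T\in\{1,\ldots,K-1\}$. For $\vc\eta\in\R^K$ put
\begin{equation}\label{eq:Phi}
\Phi(\vc\eta):=\min_{\tau\in\R}\Big\{\sum_{k=1}^K\log(1+e^{\eta_k+\tau})-T\tau\Big\},\qquad \vc p(\vc\eta):=\nabla\Phi(\vc\eta).
\end{equation}
Thus $p_k(\vc\eta)=\sigma(\eta_k+\tau)$, where $\tau$ is chosen so that these probabilities sum to $T$. We leave $K$ and $T$ out of the notation; they equal $K_j$ and $T_j$ when the argument is $\vc\eta_j$. After the $b_j$ are maximized out, the ordinary average log-likelihood is
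\begin{equation}\label{eq:lo}
l^o(\vc\beta)=\frac1N\sum_{j=1}^J\big\{\vc Y_j^\top\vc\eta_j(\vc\beta)-\Phi(\vc\eta_j(\vc\beta))\big\}.
\end{equation}
Its maximizer is the maximum likelihood estimator (MLE) $\bo$. The conditional maximum likelihood estimator (CMLE) instead removes the $b_j$ by conditioning on the totals $T_j$.

Exact relations between the two estimators are known for special designs. For matched pairs the MLE is twice the CMLE \citep{andersen,hebrumback}. For a $2\times2$ table the CMLE is the closer of the two to zero \citep{mantel}. For large clusters, the conditional likelihood is approximated by the profile likelihood with a saddlepoint correction \citep{davison,levin}, and \citet{sartori} studies such corrections when the number of clusters also grows.

\subsection{Problem of interest: a finite number of replications}

Integer sampling weights can be implemented by repeating data points. This can bias conditional logistic regression \citep{hebrumback,graubard}. Multiplying all weights by $R$ amounts to replacing each data point by $R$ copies within its cluster. The function $l^o$ is unchanged, whereas the average conditional log-likelihood becomes
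\begin{equation}\label{eq:lc}
l^c_R(\vc\beta)=\frac1N\sum_{j=1}^J\Big\{\vc Y_j^\top\vc\eta_j(\vc\beta)-\frac1R\log g_R(\vc\eta_j(\vc\beta))\Big\},
\end{equation}
where
\begin{equation}\label{eq:g}
g_R(\vc\eta):=\sum_{\substack{0\le r_1,\ldots,r_K\le R\\ r_1+\cdots+r_K=RT}}\ \prod_{k=1}^K\binom R{r_k}e^{r_k\eta_k}.
\end{equation}
We denote the maximizer by $\bc_R$, so that $\bc_1$ is the usual CMLE. Set
\[
\vc q_R(\vc\eta):=R^{-1}\nabla\log g_R(\vc\eta).
\]
The $k$-th entry of $\vc q_R$ is the conditional probability that a given copy of individual $k$ has outcome $1$. These entries lie in $(0,1)$ and sum to $T$.

The closest earlier result is Theorem~1 of \citet{heouyang}: for a fixed data set, if the estimators exist, then $\bc_R\to\bo$ as $R\to\infty$. It gives no rate and no uniformity over data sets.

In sampling theory, $\vc q_R$ is a vector of inclusion probabilities for rejective sampling. Its expansion about $\vc p$, as the variance of the unconditioned total tends to infinity, is due to \citet{hajek} and was refined by \citet{arratia} and \citet{boistard}. Among nonasymptotic results, \citet{yu} orders inclusion probabilities as the sample size varies in a fixed population, and \citet{ruetz} and \citet{cesari} bound matrices of joint inclusion probabilities and covariances. To our knowledge, these results leave the following questions open.

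\medskip
{\bf Research questions:} For a given $R$, how far can the CMLE be from the MLE in the worst case over all data sets? Does each additional replication move the CMLE in the same direction? How many replications does it take to destroy consistency?

\medskip
We measure the distance by the log-likelihood gap
\begin{equation}\label{eq:Delta}
\Delta_R:=N\{l^o(\bo)-l^o(\bc_R)\}\ge0 .
\end{equation}
Let $\kl(a\|b):=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$ and $\KL(\vc y\|\vc p):=\sum_k\kl(y_k\|p_k)$. As shown in Section~\ref{sec:main}, the gap is the Kullback--Leibler divergence between the two fitted models:
\begin{equation}\label{eq:DeltaKL}
\Delta_R=\sum_{j=1}^J\KL\big(\vc p(\vc\eta_j(\bo))\,\big\|\,\vc p(\vc\eta_j(\bc_R))\big).
\end{equation}

\subsection{A motivating example}\label{sec:example}

Take $J$ discordant matched pairs with $P=1$ and $(X_{j,1},X_{j,2})=(1,0)$. Let a fraction $\varepsilon\in(0,1)$ of the pairs have outcome $(0,1)$ and the rest have outcome $(1,0)$. Then $\hat\beta^o=2\log\{(1-\varepsilon)/\varepsilon\}$, and $\hat\beta^c_R$ is the solution $\beta$ of
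\begin{equation}\label{eq:pairs}
R\varepsilon=\frac{\sum_{m=0}^R m\binom Rm^2e^{-m\beta}}{\sum_{m=0}^R\binom Rm^2e^{-m\beta}}.
\end{equation}
By \eqref{eq:DeltaKL},
\begin{equation}\label{eq:pairsgap}
\Delta_R=2J\kl\big(\varepsilon\,\|\,\sigma(-\hat\beta^c_R/2)\big).
\end{equation}

\begin{table}[h]
\centering
\begin{tabular}{ccccccc}\hline
$R$ & 1 & 2 & 3 & 5 & 10 & 20\\ \hline
$\hat\beta^c_R$ & 2.944 & 3.598 & 3.972 & 4.425 & 4.979 & 5.403\\
$R\Delta_R/J$ & 0.163 & 0.178 & 0.176 & 0.159 & 0.113 & 0.060\\ \hline
\end{tabular}
\caption{\label{tab}Matched pairs with $\varepsilon=1/20$, for which $\hat\beta^o=5.889$.}
\end{table}

In Table~\ref{tab} the CMLE increases at every step, as it does in the simulation of \citet{heouyang}. The gap per cluster first behaves like a constant over $R$ and only later decays faster. A smaller $\varepsilon$ postpones the faster decay, so an expansion for fixed data does not describe the worst case.

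\section{Main result}\label{sec:main}

Let $I_\nu$ be the modified Bessel function of the first kind. For $w,z>0$ define
\begin{gather*}
\rho(w):=\frac{I_1(w)}{I_0(w)}\in(0,1),\qquad \Psi(w):=w\{1-\rho(w)+\rho(w)\log\rho(w)\},\\
c_*:=\sup_{w>0}\Psi(w),\qquad \gamma(z):=\sup_{w\ge z}w\{1-\rho(w)\}.
\end{gather*}
Numerically $c_*\approx0.2133$, attained near $w=0.65$; the proofs do not use this value. Lemma~\ref{lem:bessel} shows that $c_*\le2/3$, that $\gamma\le2/3$, and that $\gamma(z)\to1/2$ as $z\to\infty$.

The following quantities are computed from the ordinary fit alone. Put
\[
p_{j,k}:=p_k(\vc\eta_j(\bo)),\qquad v_{j,k}:=p_{j,k}(1-p_{j,k}),\qquad V_j:=\sum_kv_{j,k},
\]
and let $\bar p_j$ and $\bar{\vc X}_j$ be the averages of $p_{j,k}$ and $\vc X_{j,k}$ with weights $v_{j,k}/V_j$. Set
\[
\vc H:=\sum_{j,k}v_{j,k}(\vc X_{j,k}-\bar{\vc X}_j)(\vc X_{j,k}-\bar{\vc X}_j)^\top,\qquad
\vc a:=\sum_{j,k}\frac{v_{j,k}}{V_j}(p_{j,k}-\bar p_j)\vc X_{j,k}.
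\]
The information matrix $\vc H$ is positive definite by Assumption~\ref{as:rank}. Finally, write $\|\vc u\|_{\vc H}:=(\vc u^\top\vc H\vc u)^{1/2}$ and $L:=\max_{j,k,l}\|\vc X_{j,k}-\vc X_{j,l}\|_{\vc H^{-1}}$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:T} and~\ref{as:rank} hold and that $\bo$ exists. Then $\bc_R$ exists and is unique for every integer $R\ge1$, and the following statements hold.
\begin{enumerate}
\item[(a)] For every $R\ge1$,
\begin{equation}\label{eq:main}
\Delta_R\le\sum_{j=1}^J\min\Big\{\frac{c_*}{R},\ \frac{\gamma(RV_j)^2}{2R^2V_j}\Big\}\le\sum_{j=1}^J\min\Big\{\frac{c_*}{R},\ \frac{2}{9R^2V_j}\Big\},
\end{equation}
and
\begin{equation}\label{eq:param}
\|\bc_R-\bo\|_{\vc H}\le\sqrt{2\Delta_R}+L\Delta_R .
\end{equation}
\item[(b)] As $R\to\infty$, $R(\bc_R-\bo)\to-\vc H^{-1}\vc a$. The limit is nonzero whenever $\bo\ne\vc0$.
\item[(c)] The first bound in \eqref{eq:main} is sharp in both regimes. With suprema over all data sets that satisfy the hypotheses,
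\[
\sup\frac{R\Delta_R}{J}=c_*\quad\text{for each }R\ge1,\qquad\qquad
\sup\ \lim_{R\to\infty}\frac{R^2\Delta_R}{\sum_jV_j^{-1}}=\frac18 .
\]
\item[(d)] For every $\vc\beta\ne\vc0$, the sequence $\vc\beta^\top\nabla l^c_R(\vc\beta)$ increases strictly to $\vc\beta^\top\nabla l^o(\vc\beta)$. If $\bo=\vc0$, then $\bc_R=\vc0$ for all $R$. If $P=1$ and $\hat\beta^o\ne0$, then
\[
0<\frac{\hat\beta^c_1}{\hat\beta^o}<\frac{\hat\beta^c_2}{\hat\beta^o}<\frac{\hat\beta^c_3}{\hat\beta^o}<\cdots<1 .
\]
\end{enumerate}
\end{theorem}

We comment on the theorem before proving it. First, part (a) contains the theorem of \citet{heouyang} and makes it uniform. By \eqref{eq:DeltaKL} and Pinsker's inequality, the mean squared difference between the two sets of fitted probabilities is at most $c_*J/(2RN)$. It tends to zero whenever $R$ times the average cluster size tends to infinity, however $J$, $P$ and the covariates vary, and however close the data come to separation.

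Second, the case $R=1$ concerns the two classical estimators. Using the CMLE in place of the MLE raises the profile deviance by at most $2c_*\approx0.43$ per cluster, and no smaller constant is valid. The theorem is deterministic, so unequal integer weights are covered by applying it to the data with those repetitions included.

Third, (a) bounds $\|\bc_R-\bo\|_{\vc H}$ by an explicit quantity of order $1/R$, and (b) shows that this order is exact for every data set with $\bo\ne\vc0$. The vector $\vc a$ is the classical first-order correction to the score \citep{hajek,levin}. Part (b) is included to establish optimality; the new statements are (a), (c) and (d).

Finally, (d) shows that two copies of each data point already destroy consistency, in any dimension.

\begin{cor}\label{cor}
Let the clusters be independent and identically distributed and follow \eqref{eq:model} with parameter $\vc\beta_0$. Assume that $E\sum_k\|\vc X_{1,k}\|<\infty$ and that $\vc\eta_1(\vc\beta_0)$ is nonconstant with positive probability. For each $R\ge2$ there is $\delta>0$ such that, almost surely for all large $J$, the function $l^c_R$ has no maximizer within distance $\delta$ of $\vc\beta_0$.
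\end{cor}

Our strategy is to compare scores rather than likelihoods. The difference $l^c_R-l^o$ is of order $(\log R)/R$, which is too large to give \eqref{eq:main}. Instead, the conditional estimating equation reduces $\Delta_R$ exactly to a sum of one-cluster terms, by an identity of the Pythagorean type \citep{csiszar}. These terms are bounded by the first proposition. For $\vc y\in(0,1)^K$ write $V(\vc y):=\sum_ky_k(1-y_k)$. In all three propositions, $1\le T\le K-1$.

\begin{pro}\label{pro:KL}
For all $R\ge1$, $\vc\eta\in\R^K$ and $\vc y\in(0,1)^K$,
\[
\KL(\vc q_R(\vc\eta)\|\vc p(\vc\eta))-\KL(\vc q_R(\vc\eta)\|\vc y)\le\min\Big\{\frac{c_*}R,\ \frac{\gamma(RV(\vc y))^2}{2R^2V(\vc y)}\Big\}.
\]
\end{pro}

\noindent The difficulty here is to obtain the exact constant for arbitrary $K$, $T$ and $\vc\eta$. We do so through a reverse Newton inequality for elementary symmetric polynomials (Lemma~\ref{lem:newton}). Monotonicity comes from the second proposition.

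\begin{pro}\label{pro:mono}
If $\vc\eta$ is not constant, then $\vc\eta^\top\vc q_R(\vc\eta)$ decreases strictly in $R$, with limit $\vc\eta^\top\vc p(\vc\eta)$.
\end{pro}

\noindent Like \citet{heouyang}, we write $g_R$ as a contour integral. They approximate the integral over a circle through the saddle point. We follow the whole curve on which the integrand is real, and make no approximation. The third proposition is a form of the expansion of \citet{hajek}; a short proof is included for completeness.

\begin{pro}\label{pro:hajek}
Let $\vc\eta^{(R)}\to\vc\eta$. Put $\vc p=\vc p(\vc\eta)$, $v_k=p_k(1-p_k)$, $V=\sum_kv_k$ and $\bar p=\sum_kv_kp_k/V$. Then
\[
R\{q_{R,k}(\vc\eta^{(R)})-p_k(\vc\eta^{(R)})\}\to v_k(p_k-\bar p)/V,\qquad k=1,\ldots,K.
\]
\end{pro}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first record the derivatives of $\Phi$ along a line $\vc\eta+t\vc x$. Let $p_k$ and $v_k=p_k(1-p_k)$ be evaluated at the current point, and put $\bar x=\sum_kv_kx_k/\sum_kv_k$. Differentiating $\sum_kp_k=T$ gives $dp_k/dt=v_k(x_k-\bar x)$. Hence
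\begin{equation}\label{eq:derivs}
\frac{d^2\Phi}{dt^2}=\sum_kv_k(x_k-\bar x)^2,\qquad \frac{d^3\Phi}{dt^3}=\sum_kv_k(1-2p_k)(x_k-\bar x)^3 .
\end{equation}
In particular, $l^o$ is strictly concave and $\vc H=-N\nabla^2l^o(\bo)$.

\emph{Existence.} The second derivative of $\log g_R$ along the same line is the variance of $\sum_kr_kx_k$ under the distribution proportional to the terms of \eqref{eq:g}. It is positive for nonconstant $\vc x$, because $1\le T\le K-1$. So $l^c_R$ is strictly concave too.

Let $M$ be the sum of the $T$ largest entries of $\vc\eta$. By \eqref{eq:g}, $R^{-1}\log g_R(\vc\eta)\in[M,M+K\log2]$. The same holds for $\Phi(\vc\eta)$: use $x_+\le\log(1+e^x)\le x_++\log2$, and for the upper bound take $-\tau$ to be the $T$-th largest entry. Therefore $|l^c_R-l^o|\le\log2$. A strictly concave function on $\R^P$ that has a maximizer tends to $-\infty$ at infinity. Thus $l^o$ does so, and hence so does $l^c_R$, which therefore has a unique maximizer.

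\emph{Part (a).} If $\vc y\in(0,1)^K$ has sum $T$, then
\begin{equation}\label{eq:fenchel}
\KL(\vc y\|\vc p(\vc\eta))=\Phi(\vc\eta)-\vc y^\top\vc\eta+\sum_k\{y_k\log y_k+(1-y_k)\log(1-y_k)\}.
\end{equation}
Let $\vc y_j\in(0,1)^{K_j}$ have sum $T_j$ for each $j$, and suppose that $\sum_{j,k}y_{j,k}\vc X_{j,k}=\sum_{j,k}Y_{j,k}\vc X_{j,k}$. We may then replace the $\vc Y_j$ by the $\vc y_j$ in \eqref{eq:lo}, and \eqref{eq:fenchel} gives
\begin{equation}\label{eq:pyth}
\Delta_R=\sum_{j=1}^J\Big\{\KL\big(\vc y_j\|\vc p(\vc\eta_j(\bc_R))\big)-\KL\big(\vc y_j\|\vc p(\vc\eta_j(\bo))\big)\Big\}.
\end{equation}
Since $\nabla l^o(\bo)=\vc0$, the choice $\vc y_j=\vc p(\vc\eta_j(\bo))$ is admissible, and it proves \eqref{eq:DeltaKL}. Since $\nabla l^c_R(\bc_R)=\vc0$, the choice $\vc y_j=\vc q_R(\vc\eta_j(\bc_R))$ is admissible as well. With this choice, Proposition~\ref{pro:KL} bounds each term of \eqref{eq:pyth}. Together with $\gamma\le2/3$, this proves \eqref{eq:main}.

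For \eqref{eq:param} we use the self-concordance argument of \citet{bach}. Let $\|\vc u\|_{\vc H}=1$ and $f(t):=N\{l^o(\bo)-l^o(\bo+t\vc u)\}$. Then $f(0)=f'(0)=0$ and $f''(0)=1$. Since $|(\vc X_{j,k}-\vc X_{j,l})^\top\vc u|\le L$, \eqref{eq:derivs} gives $|f'''|\le Lf''$. For $t\ge0$ it follows that $f''(t)\ge e^{-Lt}$ and
\[
f(t)\ge\frac{e^{-Lt}+Lt-1}{L^2}\ge\frac{t^2}{2+Lt},
\]
where we used $e^{-x}\ge(2-x)/(2+x)$ for $x\ge0$. Hence $t=\|\bc_R-\bo\|_{\vc H}$ satisfies $t^2\le2\Delta_R+L\Delta_Rt$, which implies \eqref{eq:param}.

\emph{Part (b).} By (a), $\bc_R\to\bo$. The equation $\nabla l^c_R(\bc_R)=\vc0$ and Proposition~\ref{pro:hajek} give
\[
RN\nabla l^o(\bc_R)=R\sum_{j,k}\big\{q_{R,k}(\vc\eta_j(\bc_R))-p_k(\vc\eta_j(\bc_R))\big\}\vc X_{j,k}\to\vc a .
\]
The left side equals $-\{\vc H+o(1)\}R(\bc_R-\bo)$, which proves the limit. The number $\vc a^\top\bo$ is the sum over clusters of the weighted covariance between $p_{j,k}$ and $\vc X_{j,k}^\top\bo$. Within a cluster the former is a strictly increasing function of the latter. So every covariance is nonnegative, and if $\bo\ne\vc0$, at least one is positive by Assumption~\ref{as:rank}.

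\emph{Part (c).} By (b), $R^2\Delta_R\to\frac12\vc a^\top\vc H^{-1}\vc a$, so the inner limit exists. Both upper bounds follow from \eqref{eq:main} and $\gamma(z)\to1/2$. For the lower bounds we use the pairs of Section~\ref{sec:example}. There $V_j=2\varepsilon(1-\varepsilon)$, $H=JV_1/4$ and $a=J(1-2\varepsilon)/4$. Hence $R^2\Delta_R/\sum_jV_j^{-1}\to(1-2\varepsilon)^2/8$, and letting $\varepsilon\to0$ gives the second supremum.

For the first supremum, note that for fixed $R$, equation \eqref{eq:pairs} defines a homeomorphism $\beta\mapsto\varepsilon_R(\beta)$ of $\R$ onto $(0,1)$. Every rational $\varepsilon\in(0,1)$ occurs for some data set. By \eqref{eq:pairsgap} and continuity, the supremum $c_R$ of $R\Delta_R/J$ over these data sets satisfies
\[
c_R\ge2R\kl(\varepsilon_R(\beta)\|\sigma(-\beta/2))\qquad\text{for every }\beta.
\]
Fix $w>0$, take $e^{-\beta/2}=w/(2R)$, and let $R\to\infty$. The terms $\binom Rm^2e^{-m\beta}$ converge to $(w/2)^{2m}/(m!)^2$ and are bounded by it. These limits sum to $I_0(w)$, and $I_0'=I_1$, so $R\varepsilon_R(\beta)\to w\rho(w)/2$. Also $R\sigma(-\beta/2)\to w/2$. The lower bound for $c_R$ therefore tends to $\Psi(w)$. As $w$ is arbitrary, $c_R\to c_*$.

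Now fix $R$, and take as the data set the pairs with every point already repeated $m$ times. Its gap at $R$ replications is $m$ times the gap of the original pairs at $mR$ replications. The supremum of $R\Delta_R/J$ is thus at least $c_{mR}$ for every $m$, and so it is at least $c_*$.

\emph{Part (d).} With $\vc\eta_j=\vc\eta_j(\vc\beta)$,
\[
N\vc\beta^\top\nabla l^c_R(\vc\beta)=\sum_j\vc\eta_j^\top\{\vc Y_j-\vc q_R(\vc\eta_j)\}.
\]
If $\vc\eta_j$ is constant, then all entries of $\vc q_R(\vc\eta_j)$ and $\vc p(\vc\eta_j)$ equal $T_j/K_j$. The first claim now follows from Proposition~\ref{pro:mono} and Assumption~\ref{as:rank}. The same observation gives $\nabla l^c_R(\vc0)=\nabla l^o(\vc0)$. This proves the second claim, and for $P=1$ it shows that $\hat\beta^c_R$ has the sign of $\hat\beta^o$.

Suppose that this sign is positive. At $\hat\beta^c_R$ the derivative of $l^c_R$ vanishes, so the derivatives of $l^c_{R+1}$ and $l^o$ are positive there. Concavity gives $\hat\beta^c_R<\hat\beta^c_{R+1}$ and $\hat\beta^c_R<\hat\beta^o$. The negative case is symmetric.
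\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $S_j(\vc\beta):=\vc\eta_j(\vc\beta_0)^\top\{\vc Y_j-\vc q_R(\vc\eta_j(\vc\beta))\}$, with $S_j:=0$ if $T_j\in\{0,K_j\}$. Every maximizer of $l^c_R$ satisfies $\sum_jS_j(\vc\beta)=0$. Given the covariates and $T_j$, the mean of $\vc Y_j$ is $\vc q_1(\vc\eta_j(\vc\beta_0))$. With positive probability $\vc\eta_1(\vc\beta_0)$ is nonconstant and $1\le T_1\le K_1-1$. Proposition~\ref{pro:mono} therefore gives $ES_1(\vc\beta_0)>0$ for $R\ge2$.

The function $S_1$ is continuous and bounded by $\|\vc\beta_0\|\sum_k\|\vc X_{1,k}\|$. By dominated convergence, $E\inf_{\|\vc\beta-\vc\beta_0\|\le\delta}S_1(\vc\beta)>0$ for some $\delta>0$. By the strong law of large numbers, almost surely $\sum_jS_j$ is positive on this whole ball for all large $J$.
\end{proof}

\section{Discussion}

We have determined the largest possible log-likelihood gap between the conditional and the ordinary estimator, for every number of replications. It is $c_*/R$ per cluster. Larger clusters and additional covariates do not increase it beyond what repeated matched pairs already produce. Once $RV_j$ is large, the contribution of cluster $j$ to the bound falls to about $1/(8R^2V_j)$. All quantities in the bounds are available from an ordinary logistic fit.

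For survey practice, the effect of rescaling integer weights is not confined to large scale factors. Doubling unit weights already makes the CMLE inconsistent, and with one covariate each further increase moves a nonzero estimate strictly away from zero. For $P>1$ we have proved monotonicity of the radial score, and we make no claim about individual coordinates of the estimator. The optimality statements in Theorem~\ref{thm:main}(c) concern $\Delta_R$; we have not optimized the term $L\Delta_R$ in \eqref{eq:param}.

\begin{center}{\large\bf APPENDIX}\end{center}
\appendix

\section{Proof of Proposition~\ref{pro:KL}}

We show that the conditional log-odds differ from the $\eta_k$, up to a common shift, by an amount controlled by one ratio of elementary symmetric polynomials. We then bound that ratio by comparison with a Poisson limit. The same limit, a difference of two Poisson variables, is extremal in the bound of \citet{baillon} for point probabilities of Bernoulli sums. We begin with the facts needed about $\rho$.

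\begin{lem}\label{lem:bessel}
We have $w\{1-\rho(w)\}<2/3$ for all $w>0$, and $w\{1-\rho(w)\}\to1/2$ as $w\to\infty$. In particular $c_*\le2/3$. The map $w\mapsto w\rho(w)$ is an increasing bijection of $(0,\infty)$.
\end{lem}

\begin{proof}
From $I_0'=I_1$ and $(wI_1)'=wI_0$ we get $(w\rho)'=w(1-\rho^2)>0$. Thus $f:=w(1-\rho)$ satisfies $f(0+)=0$ and $f'=1-2f+f^2/w$. If $f$ first reached $2/3$ at $w_0$, then $f'(w_0)\ge0$, which forces $w_0\le4/3$.

On the other hand, $I_0=I_2+2I_1/w$, and the power series give $I_2\le wI_1/4$. For $w\le4/3$ this yields $\rho\ge4w/(8+w^2)\ge2w/5$. Hence $f\le w-2w^2/5\le5/8$ on that range, a contradiction. The bound $f<2/3$ also gives $w\rho(w)\to\infty$ and $\Psi\le f<2/3$. The limit $1/2$ follows from the standard expansion
\[
I_\nu(w)=e^w(2\pi w)^{-1/2}\{1-(4\nu^2-1)/(8w)+O(w^{-2})\}.\qedhere
\]
\end{proof}

Fix $\xi_1,\ldots,\xi_n>0$ and an integer $1\le t\le n-1$. Let $e_m$ denote the elementary symmetric polynomial of degree $m$ in the $\xi_k$. Define
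\[
\mu_m:=\sum_{A,C}\ \prod_{k\in A}\xi_k^2\prod_{k\in C}\xi_k ,
\]
where the sum is over disjoint $A,C\subseteq\{1,\ldots,n\}$ with $|A|=t-m$ and $|C|=2m$. Then $\mu_m>0$ for $0\le m\le\min(t,n-t)$, and $\mu_m=0$ for larger $m$.

\begin{lem}\label{lem:lc}
The sequence $(m!)^2\mu_m$ is log-concave. That is, for $m\ge1$,
\[
\mu_{m-1}\mu_{m+1}\le\Big(\frac m{m+1}\Big)^2\mu_m^2 .
\]
\end{lem}

\begin{proof}
We prove the inequality coefficient by coefficient. Let $B_a(d)$ be the number of ways in which $a$ signs $\pm1$ can sum to $d$. Thus $B_a(d)=\binom a{(a+d)/2}$ if $d\equiv a\pmod 2$ and $|d|\le a$, and $B_a(d)=0$ otherwise. The function $B_a$ is even, and on its parity class it is nonincreasing in $|d|$.

\emph{Step 1: the coefficients.} The quotient $\mu_m/\prod_k\xi_k$ is the sum of $\prod_k\xi_k^{u_k}$ over all $u\in\{-1,0,1\}^n$ that have sum $2t-n$ and exactly $2m$ zeros. Fix $\lambda\in\{-2,\ldots,2\}^n$ with sum $2(2t-n)$. For $\nu\in\{0,1\}$, the coefficient of $\prod_k\xi_k^{\lambda_k+2}$ in $\mu_{m-\nu}\mu_{m+\nu}$ counts the pairs $u,u'\in\{-1,0,1\}^n$ such that $u+u'=\lambda$, the two vectors have equal sums, and they have $2(m-\nu)$ and $2(m+\nu)$ zeros respectively.

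Let $a$ and $b$ be the numbers of entries of $\lambda$ equal to $1$ and to $-1$. Where $\lambda_k=\pm2$ there is no choice. Where $\lambda_k=\pm1$, exactly one of $u_k,u_k'$ is zero. Where $\lambda_k=0$, either both are zero or $u_k=-u'_k=\pm1$. There are $4m$ zeros in all. So both coefficients vanish unless $a+b=2s$ with an integer $s\le2m$, and then exactly $2m-s$ positions have $u_k=u_k'=0$. The number of ways to choose these positions does not depend on $\nu$. Fix one choice, and let $c$ be the number of remaining positions with $\lambda_k=0$.

Let $d_+$ and $d_-$ be the sums of $u_k-u'_k$ over the positions with $\lambda_k=1$ and $\lambda_k=-1$. Let $d$ be the sum of $(u_k-u_k')/2$ over the $c$ remaining positions. These are sums of $a$, $b$ and $c$ freely chosen signs. The sums of $u$ and $u'$ agree exactly when $d_++d_-+2d=0$. The number of zeros of $u'$ minus that of $u$ is $d_+-d_-$, and it must equal $4\nu$. Hence $d_\pm=-d\pm2\nu$, and the number of pairs is $\sum_dB_c(d)B_a(d-2\nu)B_b(d+2\nu)$.

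Put $\kappa:=s^2/(s+2)^2$. Since $s\le2m$, we have $\kappa\le m^2/(m+1)^2$. It therefore suffices to prove
\begin{equation}\label{eq:triple}
\sum_dB_c(d)B_a(d-2)B_b(d+2)\le\kappa\sum_dB_c(d)B_a(d)B_b(d).
\end{equation}

\emph{Step 2: proof of \eqref{eq:triple}.} Both sides vanish unless $a\equiv b\equiv c\pmod2$. Assume this, and restrict $d$ to the same parity class. By the symmetry $d\mapsto-d$, \eqref{eq:triple} says that $\sum_dB_c(d)\omega(d)\ge0$, where
\[
\omega(d):=\kappa B_a(d)B_b(d)-\tfrac12\{B_a(d-2)B_b(d+2)+B_a(d+2)B_b(d-2)\}.
\]
Vandermonde's identity gives
\begin{equation}\label{eq:total}
\sum_d\omega(d)=\kappa B_{2s}(0)-B_{2s}(4)=\binom{2s}s\Big\{\frac{s^2}{(s+2)^2}-\frac{s(s-1)}{(s+1)(s+2)}\Big\}\ge0,
\end{equation}
because $s(s+1)\ge(s-1)(s+2)$. Next, for all $d$,
\[
B_a(d)=\frac{(a+2)^2-d^2}{4(a+1)(a+2)}B_{a+2}(d),\qquad
B_a(d\mp2)=\frac{a(a+2)+d^2\pm2(a+1)d}{4(a+1)(a+2)}B_{a+2}(d).
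\]
It follows that $\omega(d)$ is a nonnegative multiple of $Q(d^2)$, where
\begin{align*}
Q(x):={}&\kappa\{(a+2)^2-x\}\{(b+2)^2-x\}\\
&-\{a(a+2)+x\}\{b(b+2)+x\}+4(a+1)(b+1)x .
\end{align*}
This quadratic has leading coefficient $\kappa-1<0$. Moreover $Q(0)\ge0$, since $ab\le s^2$ implies
\[
\frac{ab}{(a+2)(b+2)}=\frac{ab}{ab+4s+4}\le\kappa .
\]
So there is $x_0\ge0$ such that $\omega(d)\ge0$ for $d^2\le x_0$ and $\omega(d)\le0$ for $d^2>x_0$. Let $\bar B:=\max_{d^2>x_0}B_c(d)\ge0$. Since $B_c$ is nonincreasing in $|d|$, we have $\{B_c(d)-\bar B\}\omega(d)\ge0$ for every $d$. Summing over $d$ and using \eqref{eq:total} proves \eqref{eq:triple}.
\end{proof}

Let $S$ be a random $t$-element subset of $\{1,\ldots,n\}$ with $P(S=A)=\prod_{k\in A}\xi_k/e_t$, and put $\tilde q_k:=P(k\in S)$. Newton's inequality bounds $e_{t-1}e_{t+1}/e_t^2$ from above, in particular by $1$. The next lemma bounds it from below.

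\begin{lem}[Reverse Newton inequality]\label{lem:newton}
Let $w>0$ solve $w\rho(w)=\sum_{k=1}^n\tilde q_k(1-\tilde q_k)$. Then
\[
e_{t-1}e_{t+1}\ge\rho(w)^2e_t^2 .
\]
\end{lem}

\begin{proof}
Let $S'$ be an independent copy of $S$, and put $Z:=|S\setminus S'|$. Then $EZ=w\rho(w)$. Group pairs of subsets by their intersection and their symmetric difference, a standard device also used by \citet{ruetz}. This gives
\[
P(Z=m)=\binom{2m}m\frac{\mu_m}{e_t^2},\qquad
\frac{e_{t-1}e_{t+1}}{e_t^2}=\sum_m\binom{2m}{m+1}\frac{\mu_m}{e_t^2}=E\frac Z{Z+1}.
\]
Squaring the power series of $I_0$ and $I_1$ and applying Vandermonde's identity gives
\[
I_0(w)^2=\sum_{m\ge0}\binom{2m}m\frac{(w/2)^{2m}}{(m!)^2},\qquad
I_1(w)^2=\sum_{m\ge0}\binom{2m}{m+1}\frac{(w/2)^{2m}}{(m!)^2}.
\]
Let $P(W=m)$ be the $m$-th term of the first series divided by $I_0(w)^2$. Then
\[
EW=\frac w2\,\frac{d}{dw}\log I_0(w)^2=w\rho(w)=EZ,\qquad E\frac W{W+1}=\rho(w)^2 .
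\]
It remains to show that $Ef(Z)\ge Ef(W)$ for the concave function $f(x)=x/(x+1)$. We use the argument by which relative log-concavity implies convex order \citep{whitt}.

The ratio $P(Z=m)/P(W=m)$ is proportional to $(m!)^2\mu_m(w/2)^{-2m}$. By Lemma~\ref{lem:lc} it is log-concave, and its support is a finite interval. The set of $m$ at which it exceeds $1$ is therefore a nonempty interval $\{m_1,\ldots,m_2\}$. Let $\ell$ be the affine function that agrees with $f$ at $m_1$ and $m_2+1$. Then $f-\ell$ is nonnegative on $\{m_1,\ldots,m_2\}$ and nonpositive at all other nonnegative integers. Since $E\ell(Z)=E\ell(W)$,
\[
Ef(Z)-Ef(W)=\sum_m\{f(m)-\ell(m)\}\{P(Z=m)-P(W=m)\}\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:KL}]
Write $\vc q=\vc q_R(\vc\eta)$. Take $n=RK$ and $t=RT$, and let $\xi_1,\ldots,\xi_n$ list each $e^{\eta_k}$ exactly $R$ times. Then $e_t=g_R(\vc\eta)$, and each copy of individual $k$ has inclusion probability $q_k$. Put
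\[
v:=RV(\vc q),\qquad z:=RV(\vc y),
\]
and define $w>v$ by $w\rho(w)=v$.

\emph{The first divergence.} Let $e'_m$ denote the elementary symmetric polynomials with one copy of individual $k$ deleted. Then $\logit q_k-\eta_k=\log(e'_{t-1}/e'_t)$. The recursion $e_m=e_m'+e^{\eta_k}e'_{m-1}$ and the log-concavity of $(e'_m)$ give
\begin{align*}
e'_{t-1}e_t-e'_te_{t-1}&=e^{\eta_k}\{(e'_{t-1})^2-e'_{t-2}e'_t\}\ge0,\\
e'_te_t-e'_{t-1}e_{t+1}&=(e'_t)^2-e'_{t-1}e'_{t+1}\ge0 .
\end{align*}
So all the numbers $\logit q_k-\eta_k$ lie in $[\log(e_{t-1}/e_t),\log(e_t/e_{t+1})]$. By Lemma~\ref{lem:newton}, this interval has length at most $-2\log\rho(w)=2\log(w/v)$. Its midpoint $\tau$ therefore satisfies $|\eta_k+\tau-\logit q_k|\le\log(w/v)$ for all $k$.

Taylor's formula and the bound $\sigma'(x+u)\le e^{|u|}\sigma'(x)$ give
\[
\kl(\sigma(x)\|\sigma(x+\delta))=\int_0^\delta(\delta-u)\sigma'(x+u)\,du\le\sigma'(x)(e^{|\delta|}-1-|\delta|).
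\]
Since $\sum_kq_k=T$, the sum $\sum_k\kl(q_k\|\sigma(\eta_k+\tau))$ differs from the function minimized in \eqref{eq:Phi} by a term free of $\tau$. Its minimum over $\tau$ is thus $\KL(\vc q\|\vc p(\vc\eta))$. Evaluating it at the midpoint, with $x=\logit q_k$ in the last display, yields
\begin{equation}\label{eq:upper}
R\KL(\vc q\|\vc p(\vc\eta))\le w-v-v\log(w/v)=\Psi(w)\le c_* .
\end{equation}
As $\KL(\vc q\|\vc y)\ge0$, this proves the bound $c_*/R$.

\emph{The second divergence.} For $a,b\in(0,1)$,
\[
\kl(a\|b)\ge b(1-b)-a(1-a)-a(1-a)\log\frac{b(1-b)}{a(1-a)} .
\]
Indeed, the left side minus the right side vanishes at $b=a$, and its derivative in $b$ is
\[
\frac{b-a}{b(1-b)}\{1-(1-2b)(1-a-b)\},
\]
which has the sign of $b-a$. Summing over $k$ and applying the log-sum inequality, we obtain
\begin{equation}\label{eq:lower}
R\KL(\vc q\|\vc y)\ge z-v-v\log(z/v).
\end{equation}

Subtracting \eqref{eq:lower} from \eqref{eq:upper} gives
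\[
R\{\KL(\vc q\|\vc p(\vc\eta))-\KL(\vc q\|\vc y)\}\le w-z-v\log(w/z).
\]
If $w\le z$, the right side is at most $w-z+w\log(z/w)\le0$. If $w=ze^u$ with $u>0$, then $v\ge w-\gamma(z)$, and the right side is at most
\[
\gamma(z)u-z(ue^u-e^u+1)\le\gamma(z)u-\frac{zu^2}2\le\frac{\gamma(z)^2}{2z}.
\]
Dividing by $R$ completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{pro:mono}}

Integrating the powers of a Laurent polynomial along a curve on which it is real turns their constant terms into moments. This idea appears in \citet[proof of Theorem~13]{shapiro}, in the study of Toeplitz matrices. We construct such a curve for our polynomial and apply the idea to the derivative of $g_R$ as well. This expresses $\vc\eta^\top\vc q_R$ as an average of a monotone function that does not depend on $R$.

\begin{proof}[Proof of Proposition~\ref{pro:mono}]
On the strip $|\im\zeta|<\pi$ define, with principal logarithms,
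\[
G(\zeta):=\sum_{k=1}^K\log(1+e^{\eta_k+\zeta})-T\zeta .
\]

\emph{Step 1: the curve.} Fix $\theta\in(0,\pi)$. As $x$ runs over $\R$, the angle $\arg(1+e^{x+i\theta})$ increases from $0$ to $\theta$, with derivative
\begin{equation}\label{eq:imsigma}
\im\sigma(x+i\theta)=\frac{e^x\sin\theta}{|1+e^{x+i\theta}|^2}>0 .
\end{equation}
Since $0<T<K$, there is a unique real $s(\theta)$ such that $\zeta(\theta):=s(\theta)+i\theta$ satisfies $\im G(\zeta(\theta))=0$. The function $s$ is smooth by the implicit function theorem. Put
\[
y_k(\theta):=\theta^{-1}\arg(1+e^{\eta_k+\zeta(\theta)})\in(0,1),\qquad\text{so that}\qquad\sum_ky_k(\theta)=T.
\]
The number $(1+e^{\eta_k+\zeta(\theta)})e^{-i\theta y_k}$ is real. Taking its imaginary part gives
\begin{equation}\label{eq:sines}
\eta_k+s(\theta)=\psi(\theta,y_k(\theta)),\qquad\psi(\theta,y):=\log\frac{\sin(\theta y)}{\sin(\theta(1-y))}.
\end{equation}
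The partial derivatives of $\psi$ are
\[
\psi_y=\frac{\theta\sin\theta}{\sin(\theta y)\sin(\theta(1-y))}>0,\qquad
\psi_\theta=y\cot(\theta y)-(1-y)\cot(\theta(1-y)).
\]
Some $y_k$ is at least $T/K$, and some is at most $T/K$. So \eqref{eq:sines} gives $|s(\theta)-\psi(\theta,T/K)|\le\max_k|\eta_k|$. In particular, $s$ is bounded on $(0,\pi)$.

\emph{Step 2: two monotone functions.} Define the bounded real functions
\[
F(\theta):=e^{G(\zeta(\theta))}>0,\qquad h(\theta):=\sum_k\eta_ky_k(\theta).
\]
By \eqref{eq:imsigma}, $\im G'>0$ on the curve. The number $(\log F)'=G'(\zeta)(s'+i)$ is real. Dividing by $G'$ and taking imaginary parts gives $(\log F)'=-|G'|^2/\im G'<0$. Thus $F$ is strictly decreasing.

We claim that $h$ is strictly increasing. Put $c_k:=1/\psi_y(\theta,y_k)>0$ and $\alpha_k:=-\psi_\theta(\theta,y_k)$. Differentiating \eqref{eq:sines} gives $y_k'=c_k(s'+\alpha_k)$. Since $\sum_ky_k'=0$, we have $s'=-\sum_kc_k\alpha_k/\sum_kc_k$, and hence
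\[
h'(\theta)=\frac{\sum_{k<l}c_kc_l(\eta_k-\eta_l)(\alpha_k-\alpha_l)}{\sum_kc_k}.
\]
The function $u\cot u$ is strictly decreasing on $(0,\pi)$, so $-\psi_\theta$ is strictly increasing in $y$. By \eqref{eq:sines}, $\eta_k>\eta_l$ implies $y_k>y_l$ and therefore $\alpha_k>\alpha_l$. As $\vc\eta$ is not constant, $h'>0$. We set $h(\pi):=h(\pi-)$.

\emph{Step 3: exact integrals.} Let $f(\zeta)=\sum_mf_me^{m\zeta}$ be a finite sum over integers $m$, with real coefficients. It has a primitive whose imaginary part at $s+i\theta$ is
\[
f_0\theta+\sum_{m\ne0}\frac{f_m}{m}e^{ms}\sin(m\theta).
\]
Since $s(\theta)$ is bounded, it follows that $\int_0^\pi\im\{f(\zeta(\theta))\zeta'(\theta)\}\,d\theta=\pi f_0$, as an improper integral.

We apply this twice. The function $e^{RG}=e^{-RT\zeta}\prod_k(1+e^{\eta_k+\zeta})^R$ has the required form, with constant term $g_R(\vc\eta)$. So does
\[
\frac1R\sum_k\eta_k\frac{\partial e^{RG}}{\partial\eta_k}=e^{RG}\sum_k\eta_k\sigma(\eta_k+\zeta),
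\]
with constant term $g_R(\vc\eta)\,\vc\eta^\top\vc q_R(\vc\eta)$. On the curve, $e^{RG}=F^R$ is real, $\im\zeta'=1$, and $\im\{\sigma(\eta_k+\zeta)\zeta'\}=(\theta y_k)'$. Hence
\begin{equation}\label{eq:exact}
\pi g_R(\vc\eta)=\int_0^\pi F^R\,d\theta,\qquad
\pi g_R(\vc\eta)\,\vc\eta^\top\vc q_R(\vc\eta)=\int_0^\pi F^R\,(\theta h)'\,d\theta .
\end{equation}
The function $(\theta h)'$ is integrable, because $h$ is bounded and monotone.

\emph{Step 4: dependence on $R$.} Let $F_0:=F(0+)$. For $0<x<F_0$, the set $\{\theta:F(\theta)>x\}$ is an interval $(0,\vartheta(x))$. The function $\vartheta$ is positive and nonincreasing, and it tends to $0$ as $x\to F_0$. Substitute $F(\theta)^R=\int_0^{F(\theta)}Rx^{R-1}dx$ in \eqref{eq:exact} and apply Fubini's theorem. This gives
\[
\vc\eta^\top\vc q_R(\vc\eta)=\frac{\int_0^{F_0}h(\vartheta(x))\,\vartheta(x)x^{R-1}\,dx}{\int_0^{F_0}\vartheta(x)x^{R-1}\,dx}.
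\]
Let $U$ have density proportional to $\vartheta(x)x^{R-1}$ on $(0,F_0)$. Then
\[
\vc\eta^\top\vc q_{R+1}(\vc\eta)-\vc\eta^\top\vc q_R(\vc\eta)=\frac{\operatorname{Cov}\{U,h(\vartheta(U))\}}{EU}<0,
\]
because $h\circ\vartheta$ is nonincreasing and not almost everywhere constant. Finally, \eqref{eq:upper} shows that $\vc q_R(\vc\eta)\to\vc p(\vc\eta)$, which identifies the limit.
\end{proof}

\section{Proof of Proposition~\ref{pro:hajek}}

\begin{proof}
Until we pass to the limit, let $p_k$, $v_k$, $V$ and $q_k=q_{R,k}$ be evaluated at $\vc\eta^{(R)}$. Put $f_k(\theta):=1+p_k(e^{i\theta}-1)$ and $\chi(\theta):=e^{-iT\theta}\prod_kf_k(\theta)$. By Fourier inversion, $q_k=\int p_ke^{i\theta}f_k^{-1}\chi^R\,d\theta\big/\int\chi^R\,d\theta$. Here the integrals are over $[-\pi,\pi]$, and $f_k^{-1}$ cancels a factor of $\chi^R$. Hence, for $k\ne l$,
\[
\frac{q_k-p_k}{v_k}-\frac{q_l-p_l}{v_l}=(p_l-p_k)\frac{\int(e^{i\theta}-1)^2(f_kf_l)^{-1}\chi^R\,d\theta}{\int\chi^R\,d\theta}.
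\]
Since $|f_k|^2=1-2v_k(1-\cos\theta)$, we have $|\chi(\theta)|\le\exp(-2V\theta^2/\pi^2)$ and $|(f_kf_l)^{-1}\chi^R|\le|\chi|^{R-1}$. Also, $V$ converges to a positive limit.

Substitute $\theta=u/\sqrt R$. Because $\sum_kp_k=T$, Taylor's formula shows that $\chi(u/\sqrt R)^R\to e^{-Vu^2/2}$, where limits are now evaluated at $\vc\eta$. By dominated convergence, $R$ times the displayed difference tends to $(p_k-p_l)/V$. Multiply the difference by $v_l/V$ and sum over $l$. Since $\sum_l(q_l-p_l)=0$, we obtain $R(q_k-p_k)/v_k\to(p_k-\bar p)/V$.
\end{proof}

\end{document}
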